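# All Modes or None: Nonlinear Dynamics Prevent Selective Collapse in JEPA World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stabilizing a robot from a learned representation requires an encoder that keeps its unstable modes. For linear systems, a joint-embedding predictive architecture (JEPA) can minimize its training loss while discarding exactly those modes. We prove that this failure is exceptional among nonlinear mechanical systems. Near an unstable equilibrium with a controllable, nonresonant linearization, an analytic mechanical system either splits into two subsystems that share only their input, or satisfies

$$\text{(state reconstruction error)}\times\text{(latent variance)}\le C\times\text{(prediction loss)}$$

at small sampling periods and a suitable prediction horizon. The inequality holds for every measurable encoder and predictor, in every latent dimension. Preventing total collapse then preserves the whole state. A one-step inverse dynamics loss extends the guarantee to observations with exogenous distractors, and a uniformly accurate model yields a stabilizing latent planner. We give a fourth-order test for the inequality and verify it, on every compact set, for almost every $N$-link inverted pendulum with one motor. CartPole splits, and we find its exact threshold: reconstructing three actions from the endpoints preserves the pole, while reconstructing two does not.

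## 1 Introduction

A balancing robot falls unless its controller measures and corrects the directions in which errors grow. When the controller sees the robot through a learned encoder, those directions have to survive training. JEPAs train the encoder by predicting future latent states, with a regularizer such as SIGReg (Balestriero and LeCun, 2025) to exclude constant solutions. Nothing in this objective asks for the state to be recoverable.

Toso et al. (2026) showed that, for linear systems, the objective can have minimizers that discard every unstable mode. They proposed an endpoint inverse dynamics loss (EP-IDM), which decodes $h$ actions from the first and last latent states. They proved that exact decoding preserves the directions reachable in $h$ steps. This guarantee requires linear dynamics, an affine encoder and zero loss. It also misses their linearized CartPole at the horizon used in their visual experiments, because the unstable direction is not reachable in three steps.

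We ask what a JEPA can discard when the dynamics are those of a nonlinear mechanism. If two states receive the same code, accurate prediction forces their successors under any common action sequence to receive nearly the same code. In a linear system, the difference between the successors does not depend on the actions, so the lost information can stay inside an invariant subspace. In a nonlinear system, the actions may move this difference in every direction. Merging one pair of states then spreads to total collapse. Our results make this argument quantitative and determine when it applies.

- **Prediction preserves all modes or none.** If pairs of states can be steered, the product of reconstruction error and latent variance is bounded by a constant times the prediction loss (Theorem 1). With distractors, one-step inverse dynamics replaces the variance (Theorem 2). Latent planning then stabilizes the system, up to the model error (Theorem 3).

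- **A dichotomy for mechanical systems.** At a controllable, nonresonant unstable equilibrium, the only obstruction to steering pairs is a splitting into two parallel subsystems (Theorem 4). The Birkhoff normal form provides a test that excludes it (Theorem 5).

- **Two benchmarks.** For almost every $N$-link inverted pendulum, decoding a single scalar action preserves all $2N$ state coordinates (Theorem 6). For the nonlinear CartPole, the smallest EP-IDM horizon that protects the pole is three (Theorem 7).

## 2 Related Work

We draw on latent stabilization, identifiability of world models, and geometric control.

**Latent feedback stabilization.** Besides Toso et al. (2026), the closest work is that of Lutkus et al. (2026). They show that latent prediction can discard unstable modes at every horizon, and they obtain stabilization from multi-step state reconstruction. Mhammedi et al. (2020) use action regression to learn control from nonlinear observations. All three analyses assume linear physical dynamics.

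**Identifiability of world models.** Klindt et al. (2026) and Zhang et al. (2026) identify the state in Gaussian latent models, and Liu et al. (2026) study component-wise recovery of causal variables. Multi-step inverse models recover finite state spaces under distractors (Lamb et al., 2023; Levine et al., 2024). Ivashkov et al. (2026) observe that both SIGReg and one-step inverse dynamics recover continuous states in experiments, and they note that the finite-state theory does not cover this. Shi et al. (2026) show that an inverse loss separates the outcomes of different actions taken from one state. We bound the error on the entire state, at nonzero loss and with no regularity of the encoder.

**Geometric control.** Steering several states with one input is the subject of ensemble control (Agrachev and Sarychev, 2020), including for specific mechanical Hamiltonians (Kazandjian et al., 2025). The link between decompositions and invariant distributions is classical (Krener, 1977; Respondek, 1982). Our proofs also borrow four ideas:

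- the graded algebra of a transitive Lie algebra (Singer and Sternberg, 1965);
- the generation of all polynomial Hamiltonians from the quadratic ones and one nonlinearity (Lloyd and Braunstein, 1999);
- the vanishing of invariant tensors in the absence of resonances (Kanai, 1988);
- the control of oscillation by difference quotients (Bourgain et al., 2001).

## 3 Setup

**Dynamics and data.** We consider

$$x_{t+1}=f(x_t,a_t),\qquad y_t=g(x_t,e_t),\qquad z_t=E(y_t)\in\mathbb R^d .$$

The state space $\mathcal X$ is a product of $n$ lines and circles, with flat distance $|x-x'|$. Actions lie in $\mathcal A=[-1,1]^m$. The map $f$ is smooth and each $f(\cdot,a)$ is a diffeomorphism. The distractor $(e_t)$ is any stationary process on a standard Borel space. The observation map $g$ and the encoder $E$ are only assumed measurable. We write $\phi_e=E(g(\cdot,e))$, or $\phi$ when there is no distractor.

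The initial state has a bounded density supported in a compact set $K$. Actions are independent and uniform on $\mathcal A$. The initial state, the actions and the distractor are mutually independent.

**Training objectives.** For $\mathbf a\in\mathcal A^H$, let $f_{\mathbf a}$ and $P_{\mathbf a}$ be the $H$-step rollouts of $f$ and of a measurable predictor $P$. With an action decoder $D$, the losses are

$$\mathcal L_{\rm pred}=\mathbb E\|P_{\mathbf a}(z_0)-z_H\|^2,\qquad \mathcal L^{h}_{\rm IDM}=\mathbb E\|D(z_0,z_h)-(a_0,\dots,a_{h-1})\|^2 .$$

If $P$ is $L$-Lipschitz in $z$, telescoping bounds $\mathcal L_{\rm pred}$ by $H\sum_{j<H}L^{2j}$ times the average one-step loss over the window. Our bounds therefore also apply to one-step training.

**Reconstruction error.** We measure the information discarded by the encoder through

$$\mathcal R=\inf_{\psi}\ \mathbb E|x_0-\psi(z_0)|^2 ,$$

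where $\psi$ ranges over measurable maps. No state decoder is used in training.

Constants $C$ may depend on the dynamics, the horizons, the compact sets involved and the bound on the initial density. They never depend on $d$, $g$, $E$, $P$, $D$ or the distractor.

## 4 Prediction Preserves All Modes or None

### 4.1 Steering Pairs of States

A *pair in $K$* is a triple $\pi=(x,v,\delta)$, with $|v|=1$ and $\delta\ge0$, such that $x$ and $x+\delta v$ lie in $K$ at distance $\delta$. Allowing $\delta=0$ makes the set of pairs compact. Writing $\partial$ for the Jacobian in the state, define

$$\Psi_\pi(\mathbf a)=\big(f_{\mathbf a}(x),u\big),\qquad u=\int_0^1\partial f_{\mathbf a}(x+t\delta v)\,v\,dt .$$

Thus $f_{\mathbf a}(x+\delta v)=f_{\mathbf a}(x)+\delta u$.

**Assumption 1 (Pair steering).** There are a horizon $H$ and a compact connected set $K'\supset K\cup f(K\times\mathcal A)$ with the following property. For every pair $\pi=(x,v,\delta)$ in $K$ and every $\bar x\in K'$, there is an $\mathbf a$ in the interior of $\mathcal A^H$ such that $f_{\mathbf a}(x)=\bar x$ and $\Psi_\pi$ is a submersion at $\mathbf a$.

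The assumption asks that small changes of the actions move the two states independently. It fails for every linear system, where $u=A^Hv$. Section 5 shows that it holds for typical mechanical systems.

We measure the spread of a function over $K'$ by

$$\mathcal V(\phi)=\iint_{K'\times K'}\|\phi(x)-\phi(x')\|^2\,dx\,dx' .$$

**Lemma 1.** *Under Assumption 1, for all $x,x'\in K$ and all measurable $\phi,\phi':\mathcal X\to\mathbb R^d$,*

$$|x-x'|^2\,\mathcal V(\phi)\le C\,\mathbb E_{\mathbf a}\|\phi(f_{\mathbf a}(x))-\phi'(f_{\mathbf a}(x'))\|^2 .$$

The proof is in Appendix A.2.

### 4.2 State Recovery

**Theorem 1.** *Suppose that Assumption 1 holds and there is no distractor. Then every encoder and predictor satisfy*

$$\mathcal R\cdot\operatorname{Var}(z_0)\le C\,\mathcal L_{\rm pred},$$

*where $\operatorname{Var}(z_0)$ is the trace of the latent covariance.*

*Proof.* We allow a distractor until the last step, for later use. Let $\omega=(x_0,(e_t)_t)$ and

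$$r(\omega)=\mathbb E_{\mathbf a}\|P_{\mathbf a}(z_0)-\phi_{e_H}(f_{\mathbf a}(x_0))\|^2 ,$$

so that $\mathbb E\,r=\mathcal L_{\rm pred}$. Draw $\omega'$ from the conditional law of $\omega$ given $z_0$, conditionally independently of $\omega$. The two samples have the same code, and hence the same latent rollouts. Lemma 1 and the triangle inequality give

$$|x_0-x_0'|^2\,\mathcal V(\phi_{e_H})\le 2C\,\big(r(\omega)+r(\omega')\big).$$

We can realize $x_0'$ as a function of $z_0$ and an independent random seed. Taking expectations and fixing a seed that is no worse than average yields a map $\psi$ with values in $K$ such that

$$\mathbb E\big[\,|x_0-\psi(z_0)|^2\,\mathcal V(\phi_{e_H})\big]\le 4C\,\mathcal L_{\rm pred}.\tag{1}$$

Without a distractor, $\mathcal V(\phi)$ is deterministic. It bounds a constant multiple of $\operatorname{Var}(z_0)$ because the initial density is bounded. ∎

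Any regularizer that keeps the variance away from zero therefore makes the JEPA an approximate autoencoder. The linear rate is optimal. Rounding the state to a grid of mesh $\varepsilon$ gives $\mathcal R\asymp\varepsilon^2$ and $\mathcal L_{\rm pred}=O(\varepsilon^2)$, with variance of order one.

With distractors, variance is not enough. An encoder that reads only a static Gaussian background has zero prediction loss and Gaussian latents. One-step inverse dynamics removes such solutions.

**Theorem 2.** *Suppose that Assumption 1 holds and $D$ is $L_D$-Lipschitz in its second argument. For every distractor,*

$$\mathcal R\le C\big(L_D^2\,\mathcal L_{\rm pred}+\mathcal L^1_{\rm IDM}\big).$$

*Without a distractor, it suffices to beat the error $\sigma^2=m/3$ of a constant action decoder:*

$$\mathcal R\cdot\Big(\sigma-\sqrt{\mathcal L^1_{\rm IDM}}\Big)_+^2\le C L_D^2\,\mathcal L_{\rm pred}.$$

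The proof is in Appendix A.3. No relation between $m$, $n$ and $d$ is required.

### 4.3 Stabilization by Latent Planning

A planner may select actions on which the model is unusually poor, so we now assume a uniform error bound.

**Theorem 3.** *Suppose that Assumption 1 holds with $H\ge n$, there is no distractor, and $\operatorname{Var}(z_0)\ge1$. Let $x^\star\in\operatorname{int}K$ be an equilibrium under zero action with controllable linearization. Suppose that every $P_{\mathbf a}$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$, and that*

$$\|P_{\mathbf a}(\phi(x))-\phi(f_{\mathbf a}(x))\|\le\varepsilon\qquad\text{for all }x\in K,\ \mathbf a\in\mathcal A^H .$$

*There are constants $\gamma,\rho,C>0$, independent of the learned model, for which the following holds. Every $H$ steps, apply a sequence in $\mathcal A^H$ that minimizes*

$$\|P_{\mathbf a}(z_t)-\phi(x^\star)\|+(\gamma/\Lambda)\,\|\mathbf a\|$$

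*to within $\varepsilon$. If $|x_0-x^\star|\le\rho$ and $\Lambda\varepsilon\le\rho$, then for all $t\ge0$,*

$$|x_t-x^\star|\le C\big(2^{-t/H}|x_0-x^\star|+\Lambda\varepsilon\big).$$

The proof, in Appendix A.4, starts from the bound

$$|x-x'|\le C_1\big(\Lambda\|\phi(x)-\phi(x')\|+2\varepsilon\big),\qquad x,x'\in K.\tag{2}$$

This bound has two further consequences. If $\varepsilon=0$ and $\phi$ is differentiable at $x^\star$, its Jacobian there is injective, so the detectability condition of Toso et al. (2026) holds. If $\phi$ is continuous and $d<n$, the Borsuk–Ulam theorem gives two antipodal points of a ball in $K$ with equal codes. Then $\varepsilon$ is bounded below by a positive constant, so no such reduced-order model can be arbitrarily accurate.

## 5 Mechanical Systems Either Split or Preserve Every Mode

Consider a state $x=(q,p)$ of dimension $n=2N$, with energy and dynamics

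$$\mathcal H=\tfrac12p^\top M(q)^{-1}p+U(q),\qquad \dot x=X_0(x)+\sum_{i=1}^m a_iX_i(x).\tag{3}$$

Here $M(q)\succ0$, $X_0$ is the Hamiltonian vector field of $\mathcal H$, and $X_i=(0,\nabla G_i(q))$. For a joint motor, $G_i$ is proportional to the joint angle. We assume that $M$, $U$ and $\nabla G_i$ are analytic, and that solutions exist for all times under bounded inputs. The map $f$ holds each action constant for a sampling period $\Delta$.

At an equilibrium $x^\star=(q^\star,0)$, the linearization $(A,B)$ has eigenvalues $\pm\lambda_1,\dots,\pm\lambda_N$, each real or purely imaginary.

**Assumption 2.** The pair $(A,B)$ is controllable, some $\lambda_i$ is real, and $\sum_i\nu_i\lambda_i\ne0$ for all integer vectors with $1\le\sum_i|\nu_i|\le4$.

### 5.1 The Dichotomy

**Definition 1.** The system *splits* at $x^\star$ if there are local analytic coordinates $(x^1,x^2)$, both of positive dimension, in which $\dot x^j$ depends only on $x^j$ and $a$, for $j=1,2$.

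**Theorem 4.** *Under Assumption 2, exactly one of the following holds.*

1. *The system splits at $x^\star$. In this case one of $x^1,x^2$ is an encoder that is exactly predictable within the chart and whose Jacobian annihilates an unstable eigenvector.*
2. *There is a closed ball $K$ around $x^\star$ on which Assumption 1 holds for every sufficiently small $\Delta$. In this case Theorems 1–3 apply.*

The proof is in Appendix A.5. A linear system satisfying Assumption 2 always splits into its modes, which is why linear analyses find selective collapse. When no splitting exists, even approximate selective collapse by a discontinuous encoder carries a prediction cost.

### 5.2 A Test at the Equilibrium

Under Assumption 2, there are complex canonical coordinates $(\xi,\eta)$ in which the energy has the Birkhoff normal form (Arnold, 1989, Appendix 7)

$$\mathcal H=\mathcal H(x^\star)+\sum_i\lambda_iI_i+\frac12\sum_{i,j}\tau_{ij}I_iI_j+O(|(\xi,\eta)|^5),\qquad I_i=\xi_i\eta_i .\tag{4}$$

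The symmetric coefficient $\tau_{ij}$ measures how the amplitude of mode $j$ changes the rate of mode $i$. We call the modes *coupled* if the graph with edges $\{i,j\}$ for $\tau_{ij}\neq0$ is connected. For $N=1$ we require $\tau_{11}\ne0$.

**Theorem 5.** *Suppose that Assumption 2 holds and the modes are coupled. Then case 2 of Theorem 4 holds.*

*Suppose also that every state of (3) can be steered to every other by inputs in the interior of $\mathcal A$, and that no other equilibrium has the same spectrum as $x^\star$. Then, for every compact $K$, Assumption 1 holds for all sufficiently small $\Delta$.*

The proof is in Appendix A.6. An arbitrarily small quartic change of $U$ makes every $\tau_{ij}$ nonzero, so coupling is generic. The steering property also persists under $C^2$-small changes of $f$, such as weak smooth friction.

## 6 Examples

### 6.1 Inverted Chain: One Action Preserves Every Mode

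Consider $N$ point masses joined in a vertical plane by massless rods, with a fixed pivot and one motor at the pivot. The upright equilibrium has $N$ unstable modes.

**Theorem 6.** *For every $N\ge1$, every positive motor strength, and almost every choice of masses and lengths, the chain satisfies all hypotheses of Theorem 5. Theorems 1 and 2 thus hold on any compact set of states once $\Delta$ is small enough.*

The proof is in Appendix A.7. For the linearized chain, a scalar encoder that reads one stable mode has $\mathcal L_{\rm pred}=\mathcal L^1_{\rm IDM}=0$ and discards all $N$ unstable modes. For the nonlinear chain, the same two losses control the error on the whole state.

### 6.2 CartPole: The Threshold Is Three Actions

Let the cart and pole have masses $m_c$ and $m_p$, let the pole have length $\ell$, and set $\kappa=m_p/(m_c+m_p)$. Write $g_0$ for gravity, $\chi$ for the horizontal center of mass and $\theta$ for the angle from upright. The forced Lagrangian is

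$$\Big[\tfrac12(m_c+m_p)\dot\chi^2+a\chi\Big]+\Big[\tfrac12m_p\ell^2(1-\kappa\cos^2\theta)\dot\theta^2-m_pg_0\ell\cos\theta-a\kappa\ell\sin\theta\Big].\tag{5}$$

CartPole therefore splits into a double integrator $c=(\chi,\dot\chi)$ and a pole subsystem $s=(\theta,p_\theta)$.

**Theorem 7.** *Fix $h\ge3$. There is a compact neighborhood $K$ of the upright equilibrium such that, for every sufficiently small $\Delta$ and a suitable $H$,*

$$\inf_\psi\mathbb E|s_0-\psi(z_0)|^2\le C\big(L_D^2\,\mathcal L_{\rm pred}+\mathcal L^h_{\rm IDM}\big)$$

*for all encoders, predictors, distractors and $L_D$-Lipschitz action decoders. For $h=3$, the full state attains zero on the right-hand side. No such bound holds for $h\le2$, or for the linearized CartPole with $h=3$.*

The proof is in Appendix A.8. Two actions can be decoded from the center of mass alone. A third forces the encoder to read some part of the pole, and the nonlinearity then forces it to read all of the pole. Three is also the inverse dynamics horizon used by Toso et al. (2026).

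## 7 Conclusion and Future Work

At a controllable, nonresonant unstable equilibrium, an exact JEPA can discard part of a mechanical state only if the system consists of two subsystems in parallel. Otherwise, prediction together with a variance or one-step inverse dynamics regularizer preserves the whole state, with error linear in the losses.

The constant $C$ and the prediction horizon $H$ come from compactness and may be large. In particular, $C$ must diverge along systems approaching a split linear one, so weakly nonlinear systems can still show selective collapse at practical loss levels. Explicit constants are the main open question. Our analysis also leaves out contacts, finite-sample training, and encoders of stacked frames, which can copy past actions.

## A Appendix

Appendix A.1 states the classical results we use and reduces Assumption 1 to rank conditions. Appendices A.2–A.4 prove the results of Section 4. Appendices A.5–A.8 treat mechanical systems.

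**Notation.** We write $\lesssim$ for inequality up to a constant $C$ as in Section 3. For (3), let $\mathfrak g$ be the Lie algebra generated by $X_0,\dots,X_m$. Let $\mathfrak a$ be its ideal generated by $X_1,\dots,X_m$, so that $\mathfrak g=\mathbb RX_0+\mathfrak a$.

To cover CartPole, Appendices A.1–A.3 allow a state $x=(c,s)$ in which $c\in\mathbb R^k$ is a linear subsystem running in parallel with $s$. The sets $K$ and $K'=K'_c\times K'_s$ are then products, and the vectors $v,u$ lie in the $s$-space $\mathbb R^{n-k}$. Lemma 1 is read with $|s-s'|$ in place of $|x-x'|$ and with

$$\mathcal V(\phi)=\int_{K'_c}\iint_{K'_s\times K'_s}\|\phi(c,s)-\phi(c,s')\|^2\,ds\,ds'\,dc .$$

All results except Theorem 7 use $k=0$ and $s=x$.

### A.1 Supporting Results

We use three facts about analytic vector fields and analytic control-affine systems.

**(F1)** (Nagano, 1966; Sussmann and Jurdjevic, 1972.) Each orbit of the flows of a Lie algebra is an immersed analytic submanifold, whose tangent spaces are the values of the algebra. The rank of any ideal is constant along an orbit.

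**(F2)** (Sontag, 1992.) If $\mathfrak a$ has full rank at the initial point, there are inputs of arbitrarily small amplitude and duration at which the map from input to endpoint is a submersion.

**(F3)** (Bonnard, 1981.) Suppose that the state space is connected, $\mathfrak g$ has full rank everywhere, and the recurrent points of $X_0$ are dense. Then the system is controllable with arbitrarily small inputs.

**Lemma 2.** *Suppose that (3) has a controllable linearization at $x^\star$. Consider the conditions*

$$\{(Y(x^\star),\partial Y(x^\star)u):Y\in\mathfrak a\}=\mathbb R^n\times\mathbb R^{n-k}\quad\text{for all }u\ne0,\tag{R0}$$

$$\{(Y(x^\star),Y(x')):Y\in\mathfrak a\}=\mathbb R^{n}\times\mathbb R^n\quad\text{for all }x'\neq x^\star.\tag{R1}$$

*(a) Under (R0), Assumption 1 holds for all small $\Delta$ on a fixed neighborhood $K$ of $x^\star$.*

*(b) If also $k=0$, the system is controllable, and (R1) holds, the same is true for every compact $K$.*

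*In both cases $K\subset\operatorname{int}K'$ and $H=\lceil T/\Delta\rceil$, with $K'$ and $T$ independent of $\Delta$.*

*Proof.* Write $X(x,a)$ for the right-hand side of (3). The map $\Psi_\pi$ is the endpoint map, started from $(x,v)$, of the lifted system

$$\dot x=X(x,a),\qquad \dot u=\int_0^1\partial X(x+t\delta u,a)\,u\,dt .$$

This system is control-affine and jointly analytic in $(x,u,\delta)$. For $\delta=0$ it is the tangent lift. For $\delta>0$ and $k=0$ it is locally equivalent to two copies of (3), through $(x,u)\mapsto(x,x+\delta u)$. Both lifts preserve Lie brackets, so (R0) and (R1) are the rank conditions of (F2) over $x^\star$.

By linear controllability, there is a neighborhood $K_0$ of $x^\star$ whose points can be steered to $x^\star$, and reached from it, in unit time. Take $K_0$ to be a product of closed balls in $c$ and $s$. In case (a), let $K'=K_0$ and $\Pi=\{(x^\star,v,0):|v|=1\}$. In case (b), let $K'$ be a compact connected neighborhood of $K$, and let $\Pi$ be the set of pairs in $K$.

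Given $(\pi,\bar x)\in\Pi\times K'$, concatenate three inputs:

1. Steer $x$ to $x^\star$. Flows are invertible, so $u\neq0$ if $\delta=0$, and the second state differs from $x^\star$ if $\delta>0$.
2. Apply an input given by (F2) for the lifted system, short enough that $x$ stays in $K_0$.
3. Return to $x^\star$, wait there, and move to $\bar x$.

Each state involved has a neighborhood that a single input connects to the interior of $K_0$, forward or backward in time as needed. By compactness the steering times are bounded. Adjusting the wait therefore gives a common duration $T$. The lifted endpoint map is a submersion at the resulting input $\alpha$, since the flow after step 2 is a diffeomorphism.

Choose bounded input variations $\beta_1,\dots,\beta_{2n-k}$ such that the lifted endpoint $\Phi(b)$ of $\alpha+\sum_i b_i\beta_i$ has invertible derivative at $b=0$. Extend these inputs by zero and average them over the $H$ sampling intervals. Also replace $\pi$ by a nearby pair $\pi'$. The averaged inputs are uniformly bounded and converge in $L^1$. Gronwall's inequality, applied to the system and its variational equation, shows that the resulting maps converge to $\Phi$ in $C^1$ near $b=0$ as $(\Delta,\pi')\to(0,\pi)$.

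By the inverse function theorem, these maps are eventually local diffeomorphisms whose images contain a fixed neighborhood of $\Phi(0)$. The steering property thus holds near $(\pi,\bar x)$ for small $\Delta$. Compactness extends it to all targets in $K'$ and all pairs near $\Pi$. In case (a), this includes every pair in a small neighborhood $K$ of $x^\star$. Finally, $f(K\times\mathcal A)\subset K'$ for small $\Delta$. ∎

### A.2 Proof of Lemma 1

The difference between the $c$-components of $f_{\mathbf a}(x)$ and $f_{\mathbf a}(x')$ does not depend on $\mathbf a$, so we absorb it into $\phi'$. We may then assume that $x'=x+\delta v$ for a pair $\pi$ with $\delta>0$. Let $\Theta$ be the expectation on the right-hand side of the lemma.

**A uniform density bound.** At a submersion point, complete $\Psi_\pi$ to a local diffeomorphism by appending coordinates of $\mathbf a$. The inverse function theorem shows that the law of $\Psi_\pi(\mathbf a)$ dominates a multiple of Lebesgue measure near the image point. The neighborhood and the multiple can be kept fixed under small changes of $\pi$, and under $C^2$-small changes of $f$.

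By compactness, there are $r,c_0>0$ with the following property. For every pair $\pi$ and every $(\bar c,\bar s)\in K'$, the law of $\Psi_\pi(\mathbf a)$ dominates $c_0$ times Lebesgue measure on $\mathcal B_c\times\mathcal B_s\times\mathcal B_u$. These are open balls of radius $r$ centered at $\bar c$, $\bar s$ and some $\bar u$. We take $r$ small enough that $\mathcal B_s$ is a Euclidean ball. Hence

$$\int_{\mathcal B_c\times\mathcal B_s\times\mathcal B_u}\|\phi(c,s)-\phi'(c,s+\delta u)\|^2\,dc\,ds\,du\le\Theta/c_0 .\tag{6}$$

**Oscillation on one ball.** Define

$$\Omega(b)=\int_{\mathcal B_c}\int_{\mathcal B_s\cap(\mathcal B_s-b)}\|\phi(c,s+b)-\phi(c,s)\|^2\,ds\,dc .$$

If $|b|\le\delta r/2$ and $|u-\bar u|<r/2$, then $u-b/\delta\in\mathcal B_u$ and

$$s+\delta u=(s+b)+\delta(u-b/\delta).$$

Compare both values of $\phi$ with the value of $\phi'$ at this common point, and average over $u$. By (6), $\Omega(b)\lesssim\Theta$.

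For $|b|\le2r$, divide $b$ into $J=\lceil4/\delta\rceil$ equal steps. Convexity of $\mathcal B_s$ and the triangle inequality in $L^2$ give $\Omega(b)\le J^2\Omega(b/J)$. Since $\delta\le\operatorname{diam}K$, we have $J\lesssim1/\delta$. Integrating over $b$ yields

$$\int_{\mathcal B_c}\iint_{\mathcal B_s\times\mathcal B_s}\|\phi(c,s)-\phi(c,s')\|^2\,ds\,ds'\,dc\lesssim\Theta/\delta^2 .\tag{7}$$

**Gluing.** Fix finite covers of $K'_c$ and $K'_s$ by such balls, independently of $\pi$. Since $K'_s$ is connected, any two balls of its cover are joined by a chain of overlapping balls. Insert an intermediate point in each overlap and average over these points. The triangle inequality extends (7) to $s$ and $s'$ in different balls. Summing over the covers gives $\mathcal V(\phi)\lesssim\Theta/\delta^2$. ∎

### A.3 Proof of Theorem 2

We prove the bounds for the component $s_0$ and for any $h\le H$ such that $mh>k$ and $x_h\in K'$ almost surely. Theorem 2 is the case $k=0$, $h=1$. The proof of (1) applies unchanged with $s_0$ in place of $x_0$.

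For fixed distractor values $e,e'$, let

$$\iota(e,e')=\mathbb E\|D(\phi_e(x_0),\phi_{e'}(x_h))-(a_0,\dots,a_{h-1})\|^2 .$$

Replace $x_h$ by $(c_h,s')$, where $s'$ is independent and uniform on $K'_s$. The decoder then depends on the actions only through $k$ linear functionals. Its error is at least the mean conditional variance $\sigma^2$ of the actions given those functionals. This is positive because $mh>k$, and it equals $m/3$ when $k=0$ and $h=1$.

The state $x_h$ has a bounded density, since the rollouts are diffeomorphisms whose Jacobian determinants are bounded away from zero on $K$. Hence

$$\mathbb E\|\phi_{e'}(x_h)-\phi_{e'}(c_h,s')\|^2\lesssim\mathcal V(\phi_{e'}).$$

The triangle inequality now gives

$$\sigma\le\sqrt{\iota(e,e')}+CL_D\sqrt{\mathcal V(\phi_{e'})}.\tag{8}$$

Without a distractor, (1) and (8) give the second claim.

For the first claim, square (8) at $(e_{H-h},e_H)$, multiply by $|s_0-\psi(z_0)|^2$, and take expectations. This factor is at most $(\operatorname{diam}K)^2$, and stationarity gives $\mathbb E\,\iota(e_{H-h},e_H)=\mathcal L^h_{\rm IDM}$. The remaining term is bounded by (1). ∎

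### A.4 Proof of Theorem 3

The variance assumption gives $\mathcal V(\phi)\gtrsim1$. For $x,x'\in K$ we also have

$$\|\phi(f_{\mathbf a}(x))-\phi(f_{\mathbf a}(x'))\|\le\Lambda\|\phi(x)-\phi(x')\|+2\varepsilon .$$

Lemma 1 therefore implies (2).

Set $x^\star=0$. By controllability and the implicit function theorem, every small $x$ is steered to $0$ in $H$ steps by a sequence of norm at most $C_2|x|$. This sequence has planning cost at most $\varepsilon+\gamma C_2|x|/\Lambda$. The selected sequence $\mathbf a$ thus has cost at most $2\varepsilon+\gamma C_2|x|/\Lambda$. For $x^+=f_{\mathbf a}(x)$, it follows that

$$\|\mathbf a\|\le C_2|x|+2\Lambda\varepsilon/\gamma,\qquad \|\phi(x^+)-\phi(0)\|\le3\varepsilon+\gamma C_2|x|/\Lambda .$$

Choose $\gamma=1/(2C_1C_2)$. By the first bound, every state in the block has norm $\lesssim|x|+\Lambda\varepsilon$. In particular, $x^+\in K$ when this quantity is small. The second bound and (2) then give

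$$|x^+|\le\tfrac12|x|+5C_1\Lambda\varepsilon .$$

For small enough $\rho$, induction maintains the smallness condition and yields $|x_{jH}|\le2^{-j}|x_0|+10C_1\Lambda\varepsilon$. The bound within each block covers the remaining times. ∎

### A.5 Proof of Theorem 4

**Leading terms.** Near $x^\star$, identify each field in $\mathfrak g$ with its Hamiltonian modulo constants. Lie brackets become Poisson brackets, up to sign. Let $S^j$ be the space of complex homogeneous polynomials of degree $j$. For a subalgebra $\mathfrak b$, let $\mathfrak b_j\subset S^j$ consist of the degree-$j$ Taylor terms of those Hamiltonians in $\mathfrak b\otimes\mathbb C$ that have no lower-degree terms. Then

$$\{\mathfrak b_i,\mathfrak b_j\}\subset\mathfrak b_{i+j-2}\qquad(i+j\ge3).$$

Controllability of $(A,B)$ gives $\mathfrak a_1=S^1$.

Suppose that $\mathfrak a_2=S^2$. The Jacobians of the fields in $\mathfrak a$ that vanish at $x^\star$ then fill $\mathfrak{sp}(2N,\mathbb R)$. These matrices send any nonzero vector to any vector. Hence (R0) holds, and Lemma 2 gives case 2. For small $\Delta$, the sampled linearization is controllable and $H\ge n$, as Theorem 3 requires.

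We now suppose that $\mathfrak a_2\ne S^2$ and construct a splitting.

**Splitting the tangent space.** In real normal coordinates, the quadratic energy is $\mathcal H_2=\frac12\sum_i(\hat p_i^2-\lambda_i^2\hat q_i^2)$. Put

$$\xi_i=\frac{\hat p_i+\lambda_i\hat q_i}{\sqrt{2\lambda_i}},\qquad \eta_i=\frac{\hat p_i-\lambda_i\hat q_i}{\sqrt{2\lambda_i}} .$$

The space $\mathfrak a_2$ has three invariances.

- It is invariant under $\{\mathcal H_2,\cdot\}$. By nonresonance, the quadratic monomials other than the $I_i$ have distinct nonzero eigenvalues. Thus $\mathfrak a_2$ is spanned by some of these monomials and a subspace of $\operatorname{span}\{I_i\}$.
- It is invariant under exchanging all $\xi_i$ with $\eta_i$, because the reversal $p\mapsto-p$ sends each generator of $\mathfrak g$ to its negative.
- It is invariant under complex conjugation. Up to scalars, conjugation fixes $\xi_i$ and $\eta_i$ when $\lambda_i$ is real, and exchanges them when $\lambda_i$ is imaginary.

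Join modes $i\ne j$ if $\mathfrak a_2$ contains a monomial involving both. If this graph is disconnected, one component and its complement define complementary real subspaces invariant under $\mathfrak a_2$ and $A$.

Suppose that the graph is connected. Going outward along a spanning tree, exchange the names $\xi_j,\eta_j$ where needed so that every tree edge carries both $\xi_i\eta_j$ and $\xi_j\eta_i$. Since $\{\xi_i\eta_j,\xi_j\eta_l\}=\pm\xi_i\eta_l$ for distinct $i,j,l$, the space $\mathfrak a_2$ contains every $\xi_i\eta_j$ with $i\neq j$.

If it also contained a monomial in $\xi$ alone, the identities

$$\{\xi_i\eta_j,\xi_i\xi_j\}=\pm\xi_i^2,\qquad\{\xi_j\eta_i,\xi_i^2\}=\pm2\xi_i\xi_j\qquad(i\ne j)$$

would produce all such monomials. Reversal would give those in $\eta$ alone, and $\{\xi_i^2,\eta_i^2\}=\pm4I_i$ would give $\mathfrak a_2=S^2$. Therefore $\mathfrak a_2\subset\operatorname{span}\{\xi_i\eta_j\}$.

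Some $\lambda_i$ is real. If some $\lambda_j$ were imaginary, conjugating $\xi_i\eta_j$ would give $\xi_i\xi_j$, which we just excluded. Hence all $\lambda_j$ are real, and $\{\xi=0\}$ and $\{\eta=0\}$ are complementary real invariant subspaces.

In either case, $\mathbb R^n=W^1\oplus W^2$, where both summands are nonzero and invariant under $\partial Y(x^\star)$ for every $Y\in\mathfrak g$ vanishing at $x^\star$.

**Splitting the system.** Let $W$ be either summand. Lift $\mathfrak g$, through its flows, to the bundle of tangent subspaces of dimension $\dim W$. By the invariance just proved, a lifted field vanishes at $(x^\star,W)$ exactly when the original field vanishes at $x^\star$. The lifted algebra therefore has rank $n$ there and projects isomorphically to the base. By (F1), its local orbit is the graph of an analytic distribution $\mathcal W$ that is invariant under the local flows of $\mathfrak g$.

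The obstruction to integrability of $\mathcal W$ is the tensor

$$\mathcal W\times\mathcal W\to T\mathcal X/\mathcal W,\qquad(Y,Z)\mapsto[Y,Z]\bmod\mathcal W,$$

which is invariant under the same flows. At $x^\star$ it commutes with $e^{tA}$. It thus sends eigenvectors with eigenvalues $\alpha$ and $\beta$ either to zero or to an eigenvector with eigenvalue $\alpha+\beta$. Nonresonance excludes the latter. The tensor vanishes at $x^\star$, and hence nearby, since the flows carry $x^\star$ to every nearby point.

Frobenius' theorem gives two transverse analytic foliations preserved by every $X_i$. Coordinates adapted to both are a splitting. The eigenvalues of $A$ are simple, so an unstable eigenvector lies in $W^1$ or $W^2$. This proves case 1.

**The cases are exclusive.** If the system splits, the tangent lifts of $\mathfrak g$ are tangent to the proper submanifold $\{(x,u):dx^1(u)=0\}$. Take a unit vector $v$ with $dx^1(v)=0$. By (F1), the orbit of $(x^\star,v)$ has dimension less than $2n$, so $\Psi_{(x^\star,v,0)}$ is nowhere a submersion. ∎

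### A.6 Proof of Theorem 5

**All leading terms occur.** Use the coordinates of (4), and let $\mathcal H_4=\frac12\sum\tau_{ij}I_iI_j$. On Taylor polynomials of degrees one to three, $\{\mathcal H,\cdot\}$ acts as the sum of $\{\mathcal H_2,\cdot\}$ and $\{\mathcal H_4,\cdot\}$. The first operator is diagonal, the second is nilpotent, and they commute. By the Jordan decomposition, the second is a polynomial in their sum. It therefore preserves the space of truncated Hamiltonians of $\mathfrak a\otimes\mathbb C$.

Since $\mathfrak a_1=S^1$, it follows that $\mathfrak a_3$ contains every first derivative of $\mathcal H_4$. Bracketing with $\mathfrak a_1$ shows that $\mathfrak a_2$ contains every second derivative. These include

$$\tau_{ij}\xi_i\xi_j,\quad\tau_{ij}\eta_i\eta_j\quad\text{for all }i,j,\qquad\tau_{ij}\xi_i\eta_j\quad\text{for }i\ne j .$$

Each edge of the coupling graph thus contributes all four mixed monomials. Brackets along paths give the mixed monomials for any two modes. The identities in Appendix A.5 then give $\xi_i^2$, $\eta_i^2$ and $I_i$. For $N=1$, we obtain $\xi_1^2$ and $\eta_1^2$ directly. Hence $\mathfrak a_2=S^2$, which proves (R0) and the first claim.

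Each $S^j$ is an irreducible representation of $S^2\cong\mathfrak{sp}(2N,\mathbb C)$. Since $\mathfrak a_3\ne0$ and $\{S^3,S^j\}\neq0$, induction gives

$$\mathfrak a_j=S^j\qquad\text{for all }j\ge1.\tag{9}$$

**Distant pairs.** By Lemma 2, it remains to prove (R1). Controllability and (F1) show that $\mathfrak a$ has full rank everywhere. Fix $x'\ne x^\star$. Let $\mathfrak b$ and $\mathfrak b^\star$ be the subalgebras of $\mathfrak a$ vanishing at $x'$ and $x^\star$, respectively. Both have codimension $n$.

Suppose that $\mathfrak b=\mathfrak b^\star$, and choose $Z\in\mathfrak a$ with $Z(x')=X_0(x')$. Bracketing with $X_0$ preserves $\mathfrak b^\star$, and bracketing with $X_0-Z$ preserves $\mathfrak b$. Hence $[Z,\mathfrak b^\star]\subset\mathfrak b^\star$. This means that $\partial Y(x^\star)Z(x^\star)=0$ for all $Y\in\mathfrak b^\star$.

Since $\mathfrak a_2=S^2$, we get $Z(x^\star)=0$. Then $Z\in\mathfrak b$, so $x'$ is an equilibrium. Both linearizations are conjugate, up to a common sign, to the action of $X_0$ on $\mathfrak a/\mathfrak b$. This contradicts the hypothesis on spectra.

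Thus $\mathfrak b\not\subset\mathfrak b^\star$, and $\mathfrak b_1$ contains a nonzero linear form $l$. Moreover,

$$\sum_j\dim(\mathfrak a_j/\mathfrak b_j)\le\dim(\mathfrak a/\mathfrak b)=n ,$$

so (9) gives $\mathfrak b_j=S^j$ for large $j$. The map $\{l,\cdot\}:S^j\to S^{j-1}$ is a nonzero directional derivative and is onto. Descending induction gives $\mathfrak b_1=S^1$. We can therefore prescribe $Y(x')$ and then adjust $Y(x^\star)$ freely by an element of $\mathfrak b$, which is (R1). ∎

### A.7 Proof of Theorem 6

Measure the angles $\theta_i$ from upright. Let the masses and lengths be $m_i$ and $\ell_i$, and set $\mu_i=\sum_{j\ge i}m_j$. Then

$$M_{ij}(\theta)=\bar M_{ij}\cos(\theta_i-\theta_j),\quad \bar M_{ij}=\mu_{\max(i,j)}\ell_i\ell_j,\quad U=\sum_i\Gamma_i\cos\theta_i,\quad\Gamma_i=g_0\mu_i\ell_i .$$

Write $\Gamma=\operatorname{diag}(\Gamma_i)$.

**Linearizations.** Each equilibrium corresponds to a diagonal sign matrix $\Sigma=\operatorname{diag}(\cos\theta_i)$. Its mode shapes are the eigenvectors of $(\Sigma\bar M\Sigma)^{-1}\Sigma\Gamma$, with eigenvalues $\lambda_i^2$. The matrix $\bar M^{-1}$ is tridiagonal, with off-diagonal entries $-1/(m_i\ell_i\ell_{i+1})$. Hence the eigenvalues are simple and every mode shape has a nonzero first entry. Every equilibrium is therefore linearly controllable from the base motor. By Sylvester's law of inertia, only the upright equilibrium has all $\lambda_i$ real.

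**Nonresonance.** At the upright equilibrium, normalize the mode shapes to have first entry one. These shapes and the ordered $\lambda_i>0$ are analytic on the connected parameter space. If $m_i=\epsilon^i$ and $\epsilon\to0$, then

$$\Gamma^{-1/2}\bar M\,\Gamma^{-1/2}\to\operatorname{diag}(\ell_i/g_0).$$

The $\lambda_i$ can thus approach any prescribed positive values. No resonance holds identically, so Assumption 2 holds almost everywhere.

**Coupling.** The energy has no cubic terms. With $\dot\theta$ standing for $\bar M^{-1}p$, its quartic part is

$$\frac14\sum_{i,j}\bar M_{ij}(\theta_i-\theta_j)^2\dot\theta_i\dot\theta_j+\frac1{24}\sum_i\Gamma_i\theta_i^4 .$$

The normal form keeps exactly the products $I_iI_j$ of this polynomial. Take two distinct modes with shapes $w,w'$ and rates $\lambda,\lambda'$. Up to normalization, a modal amplitude is $\xi+\eta$ and its velocity is $\lambda(\xi-\eta)$. The coefficient of $II'$ is therefore a nonzero multiple of

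$$\sum_i\Gamma_iw_i^2w_i'^2-\lambda'^2\sum_{i,j}\bar M_{ij}(w_i-w_j)^2w_i'w_j'-\lambda^2\sum_{i,j}\bar M_{ij}(w'_i-w'_j)^2w_iw_j .$$

Put $b_i=w_iw_i'$, so that $b_1=1$. Using $\lambda^2\bar Mw=\Gamma w$ and the same identity for $w'$, this expression equals

$$2(\lambda^2+\lambda'^2)\,b^\top\bar Mb-3\,b^\top\Gamma b\ \ge\ (4\lambda_{\min}^2-3\lambda_{\max}^2)\,b^\top\bar Mb .$$

For equal lengths and small $\epsilon$, the right-hand side is positive. By analyticity, every $\tau_{ij}$ with $i\ne j$ is nonzero almost everywhere. For $N=1$, the coefficient of $I^2$ is a nonzero multiple of $\Gamma_1/4$.

**Controllability.** We use an energy argument in the manner of Jurdjevic and Quinn (1978). Suppose that the set on which $\mathfrak g$ has deficient rank is nonempty. It is closed and, by (F1), invariant under $X_0$ and $X_1$. Energy sublevel sets are compact, so $\mathcal H$ attains a minimum on it. Along the unforced motion through a minimizer, $X_1\mathcal H=0$. Thus $\theta_1$ is constant.

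Without torque, each rod exerts force only along its axis. The acceleration of the center of mass perpendicular to rod 1 is then the corresponding component of gravity. Since the motion is bounded, this component vanishes and rod 1 is vertical.

Suppose that rods $1,\dots,j$ are fixed and vertical. Horizontal balance at mass $j$ gives $T_{j+1}\sin\theta_{j+1}\equiv0$, where $T_{j+1}$ is the tension in rod $j+1$. Both factors are analytic in time. The tension cannot vanish identically, since the remaining masses would then fall freely. Hence rod $j+1$ is also fixed and vertical.

The minimizer is therefore an equilibrium, where the rank is full. This is a contradiction, so $\mathfrak g$ has full rank everywhere. Poincaré recurrence and (F3) now give controllability. ∎

### A.8 Proof of Theorem 7

**The bound.** The pole subsystem in (5) is a mechanical system with $N=1$ that satisfies Assumption 2. Its inertia is $M_0(1+\beta\theta^2+O(\theta^4))$, where $\beta=m_p/m_c$ and $M_0\lambda^2=m_pg_0\ell$. With $\dot\theta$ standing for $p_\theta/M_0$, the quartic energy is

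$$-\tfrac12M_0\beta\,\theta^2\dot\theta^2+\tfrac1{24}m_pg_0\ell\,\theta^4 .$$

Substituting $\theta=\xi+\eta$ and $\dot\theta=\lambda(\xi-\eta)$ gives the coefficient $m_pg_0\ell(\beta+\frac14)>0$ for $I^2$. Thus (9) holds for the pole.

For the full system, every field in $\mathfrak a$ has a constant $c$-component, so the bracket of two such fields has zero $c$-component. In the pole subsystem, $\{\mathfrak a_1,\mathfrak a_3\}$ spans $S^2$. Hence $\mathfrak a$ contains fields that vanish at $x^\star$, act only on $s$, and have any prescribed Jacobian in $\mathfrak{sp}(2,\mathbb R)$. The full linearization is controllable, since its two blocks are controllable and have disjoint spectra. This proves (R0) with $k=2$.

Lemma 2 now applies. For small $\Delta$ we have $h\le H$ and $x_h\in K'$. Since $mh=h>2$, Appendix A.3 gives the bound.

**Zero loss for $h=3$.** Two sequences that give the same $c_3$ from the same initial state differ by a multiple of $(1,-2,1)$. Let $\Phi(t)$ be the variational flow of the pole from time $t$ to $3\Delta$. Integrating by parts twice, the derivative of $s_3$ in this direction is

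$$\int_0^{3\Delta}b(t)\,\Phi(t)\big([X_0,[X_0,X_1]]+a(t)[X_1,[X_0,X_1]]\big)(s(t))\,dt .$$

Here $b\ge0$ is the second antiderivative of the step function $(1,-2,1)$ that vanishes, with its derivative, at both ends.

At the equilibrium, the first bracket equals $A^2B\neq0$ for the pole's linearization. The second vanishes there, since its Hamiltonian is an even function of $\theta$. For small $K$ and $\Delta$, a fixed linear functional of the integral is therefore strictly positive. It follows that $(x_0,\mathbf a)\mapsto(x_0,x_3)$ is an injective immersion of a compact convex set. Its inverse is Lipschitz and extends to a Lipschitz action decoder. The full state thus has both losses equal to zero.

**Failure below the threshold.** Let the state be observed directly and let $x_0$ be uniform on $K$. The encoder $z=c$ is exactly predictable. The sampled double integrator is controllable, so one or two actions are linear functions of its endpoints. Both losses vanish for $h\le2$, although $z_0$ is independent of $s_0$.

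For the linearized CartPole, let $z$ be the quotient of the state by the unstable eigenvector. This is an exactly predictable, controllable system of dimension three with one input. Its three-step controllability matrix is invertible, so both losses vanish for $h=3$, while the unstable component of $s_0$ is lost. ∎
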